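\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\be}{{\bm e}}
\newcommand{\bpsi}{{\bm \psi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{assumption}{Assumption}
\newtheorem*{assumptions}{Assumptions}

\begin{document}

\title{Short Proofs of Robustness for\\ Sparsifying Front Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear classifier in dimension $N$ can amplify a small $\ell_\infty$-bounded perturbation by a factor of order $N$. Gopalakrishnan, Marzi, Cekic, Madhow and Pedarsani showed that, for $K$-sparse data, a sparsifying front end multiplies this distortion by about $K/N$ under a semi-white box attack, and by $\bigo(K\polylog(N)/N)$ under a white box attack. We give short, self-contained proofs of both statements at full strength. The first reduces to one covariance identity with a single term. The second, originally derived from Lindeberg's central limit theorem, needs no probability: it follows from H\"older's inequality for every bounded weight vector. Their theorem on ReLU switches also has a one-line deterministic proof.
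\end{abstract}

\section{Introduction}

Szegedy et al.\ \cite{szegedy} found that barely visible changes to an image can alter the decision of a deep network, and Goodfellow et al.\ \cite{goodfellow} traced the effect to linear behavior in high dimension. The mechanism is already present in the statistic $\bw^T\bx$. An adversary who may move each of the $N$ inputs by $\epsilon$ can move the output by $\epsilon\|\bw\|_1$, which is of order $\epsilon N$ for typical weights of unit size.

Gopalakrishnan et al.\ \cite{source} counter this by passing to the classifier only the $K$ dominant coefficients of the input in an orthonormal basis. Their main result is that $K$ then takes the place of $N$. It has two parts: a limit theorem for an adversary who ignores the defense \cite[Theorem 1]{source}, and an upper bound for one who knows it \cite[Theorem 2]{source}.

In this paper we simplify the proofs of both parts. In each case the distortion is a bilinear form $|\be^TP\bw|$, where $\be$ is the perturbation and $P$ is a projection of rank $K$. The first adversary acts on each input coordinate separately, so we sum the form over coordinates instead of basis functions. The covariance of two summands is then a constant times $P_{ij}^2$, and these squares add up to $K$. For the second adversary, the hypotheses bound both $\be$ and $\bw$ in $\ell_\infty$ norm, so the estimate that controls the perturbation also controls the weights.

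\subsection{Contributions}

Our theorems are numbered as in \cite{source}, and each implies its counterpart there. The only inequalities we quote are those of H\"older, Markov and Chebyshev.

\begin{itemize}
\item For the semi-white box attack, we prove the limit theorem with the same variance bound as \cite{source}, without a table of fourth-order mixed moments or a decomposition of $P$.
\item For the white box attack, one line gives a bound for every classifier. It uses no limit theorem, Gaussian tail estimate or union bound, and it drops one of the two hypotheses on the basis.
\item For a ReLU layer, we show that two of the four assumptions in \cite{source} already prevent every switch from flipping.
\end{itemize}

\subsection{Notation}

The symbols $\bigo(\cdot)$, $\Theta(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $\epsilon>0$ fixed, and $K\le N$ may depend on $N$. The function $\sgn$ acts entrywise. H\"older's inequality is mostly used in the form $|\bm a^T\bm b|\le\|\bm a\|_1\|\bm b\|_\infty$.

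\section{Related Work}

\subsection{Sparsifying Front Ends}

The two theorems on linear classifiers first appeared in Marzi et al.\ \cite{marzi}, with the same proofs as in \cite{source}. We know of no other published proofs. The semi-white box proof states exact variances and covariances for the products $(\bpsi_k^T\bw)(\bpsi_k^T\sgn\bw)$, where the $\bpsi_k$ are the basis functions. Verifying these requires fourfold sums over the coordinates. The white box proof checks Lindeberg's condition for each $\bpsi_k^T\bw$, substitutes a Gaussian tail, and takes a union bound. When $K$ grows, this also calls for control of $K$ approximation errors, which convergence in distribution does not by itself supply. That issue does not arise below.

\subsection{Random Quadratic Forms}

For weights equal to $\pm1$, the semi-white box form is Hutchinson's estimator \cite{hutchinson} of $\tr P$. Variance bounds for such forms are classical. The usual proof separates the diagonal and off-diagonal parts of the matrix, shows that their contributions are uncorrelated, and lists the pairings of four indices; see, for example, \cite[Section 2]{bryson}.

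Our grouping by coordinates instead parallels the second order Stein formula of Bellec and Zhang \cite{bellec}, a relative of the Skorokhod isometry. For standard Gaussian $\bm z$ and Lipschitz $f$, that formula reads
\[
\E\big[(\bm z^Tf-\operatorname{div}f)^2\big]=\E\|f\|_2^2+\E\tr\big[(\nabla f)^2\big].
\]
We do not invoke it, and our weights need not have a density.

\subsection{Provable Defenses}

H\"older's inequality is a standard source of robustness certificates. It underlies the analysis of fixed projections in \cite{awasthi,sparserep}, and the first-layer bounds used to decide whether a ReLU can change state \cite{wong}. Our observation is that, under the hypotheses of \cite{source}, this familiar tool replaces both uses of the central limit theorem.

\section{Sparsity Based Defense}

\subsection{Problem Setup}

We work in the model of \cite{source}. Fix an orthonormal basis $\bpsi_1,\dots,\bpsi_N$ of $\mathbb{R}^N$, and an input $\bx$ whose nonzero coefficients are indexed by a set $S$ of size $K$. The adversary adds $\be$ with $\|\be\|_\infty\le\epsilon$. The front end expands $\bx+\be$ in the basis and forms $\hat\bx$ from the $K$ terms of largest magnitude.

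The orthogonal projection associated with $\bx$ is
\[
P=\sum_{k\in S}\bpsi_k\bpsi_k^T .
\]
Since $P=P^T=P^2$ and $\tr P=K$, we have
\begin{equation}\label{eq:trace}
\sum_i P_{ii}=\sum_{i,j}P_{ij}^2=K.
\end{equation}

\subsection{Characterizing the High SNR Regime}

The \emph{high SNR regime} is the case in which the front end selects exactly the set $S$, so that $\hat\bx=\bx+P\be$. It is a standing assumption in \cite{source}, where the following sufficient condition is given.

\begin{proposition}[\cite{source}]\label{prop:snr}
Let $\Lambda=\max_{k\le N}\|\bpsi_k\|_1$. If $|\bpsi_k^T\bx|>2\epsilon\Lambda$ for all $k\in S$, then the front end selects $S$ whenever $\|\be\|_\infty\le\epsilon$.
\end{proposition}

This proposition only motivates the definitions below, and none of our three theorems depends on it. A proof is included in Appendix~A.

\section{Analysis for Linear Classifiers}

\subsection{Impact of Adversarial Perturbation}

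Without a defense, the largest change in $\bw^T\bx$ is $\Delta_0=\epsilon\|\bw\|_1$, attained at $\be=\epsilon\sgn\bw$. With the front end at high SNR, the change is $|\be^TP\bw|$. There are two threat models.

\begin{enumerate}
\item \emph{Semi-white box:} the adversary still uses $\be=\epsilon\sgn\bw$, which gives
\[
\Delta_{\mathrm{SW}}=\epsilon\,|(\sgn\bw)^TP\bw|.
\]
\item \emph{White box:} the adversary optimizes against $P$, which gives
\[
\Delta_{\mathrm W}=\max_{\|\be\|_\infty\le\epsilon}|\be^TP\bw|=\epsilon\|P\bw\|_1 .
\]
\end{enumerate}

\subsection{Ensemble Averaged Performance}

\begin{assumption}
The weights $w_i$ are i.i.d., with $\E w_i=0$, $\E\sgn w_i=0$, $\E|w_i|=\mu=\Theta(1)$ and $\E w_i^2=\sigma^2=\Theta(1)$.
\end{assumption}

This is the ensemble of \cite{source}, with the zero median condition written out as in \cite{marzi}. Neither symmetry nor a higher moment is assumed.

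\medskip
\noindent 1. \emph{Semi-White Box Scenario:}

\begin{theorem}\label{thm:sw}
For all $1\le K\le N$ and $\delta>0$,
\[
\Pr\left(\left|\frac{\Delta_{\mathrm{SW}}}{K}-\epsilon\mu\right|>\delta\right)
\le\frac{\epsilon^2(\sigma^2+\mu^2)}{K\delta^2}.
\]
In particular, $\Delta_{\mathrm{SW}}/K\to\epsilon\mu$ in probability as $K\to\infty$.
\end{theorem}

\begin{proof}
Put $s_i=\sgn w_i$, $v_i=\sum_aP_{ia}w_a$ and $Z=\sum_is_iv_i$, so that $\Delta_{\mathrm{SW}}=\epsilon|Z|$. By independence, a product in which $s_i$ is the only factor depending on $w_i$ has mean zero. Hence $\E[s_iv_i]=\mu P_{ii}$. For the same reason, if $i\ne j$, only the terms with $\{a,b\}=\{i,j\}$ survive in
\begin{align*}
\E[s_iv_i\,s_jv_j]&=\sum_{a,b}P_{ia}P_{jb}\,\E[s_is_jw_aw_b]\\
&=\mu^2\big(P_{ii}P_{jj}+P_{ij}^2\big).
\end{align*}
That is, $\cov(s_iv_i,s_jv_j)=\mu^2P_{ij}^2$. Since $|s_i|\le1$, we also have $\var(s_iv_i)\le\E v_i^2=\sigma^2\sum_jP_{ij}^2$. Summing and using \eqref{eq:trace},
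\[
\E Z=\mu K,\qquad \var Z\le(\sigma^2+\mu^2)K.
\]
As $\big||Z|-\mu K\big|\le|Z-\mu K|$, Chebyshev's inequality gives the claim.
\end{proof}

The case $P=I$ is the undefended baseline: $\Delta_0/N\to\epsilon\mu$ in probability. Dividing, we find that $(N/K)\,\Delta_{\mathrm{SW}}/\Delta_0\to1$ in probability as $K\to\infty$. This is the attenuation by $K/N$.

\begin{remark}
This remains a second moment argument, and the saving is in how the moment is found. The earlier routes evaluate $\E[s_is_jw_aw_b]$ in four configurations: the three pairings of the indices, and all indices equal. Here the bound $|s_i|\le1$ disposes of everything with $i=j$ before any expansion. For $i\ne j$, the two signs determine the remaining indices. No fourth powers of the basis functions appear.
\end{remark}

\medskip
\noindent 2. \emph{White Box Scenario:}

\smallskip
Let $L=\max_{k\in S}\|\bpsi_k\|_1$. Theorem 2 of \cite{source} assumes that $L=\bigo(\log N)$, $\|\bw\|_\infty=\bigo(1)$, and $\|\bpsi_k\|_\infty=o(1)$ for $k\in S$. It concludes that $\Delta_{\mathrm W}=\bigo(K\polylog N)$ with probability tending to one. Neither the third hypothesis nor the random model is needed for this.

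\begin{theorem}\label{thm:w}
For every $\bw\in\mathbb{R}^N$,
\[
\Delta_{\mathrm W}\le\epsilon KL^2\|\bw\|_\infty .
\]
In particular, if $L=\bigo(\log N)$ and $\|\bw\|_\infty=\bigo(1)$, then $\Delta_{\mathrm W}=\bigo(K\log^2N)$ with certainty.
\end{theorem}

\begin{proof}
If $\|\be\|_\infty\le\epsilon$, then H\"older's inequality, applied to each factor, gives
\[
|\be^TP\bw|\le\sum_{k\in S}|\bpsi_k^T\be|\,|\bpsi_k^T\bw|\le K\cdot L\epsilon\cdot L\|\bw\|_\infty .\qedhere
\]
\end{proof}

In the random model, $\Delta_0\ge\epsilon\mu N/2$ with probability tending to one. On that event the attenuation $\Delta_{\mathrm W}/\Delta_0$ is $\bigo(K\log^2(N)/N)$, which completes the proof of the main result of \cite{source}.

\begin{remark}
The power of the logarithm is unspecified in \cite{source}, and the random model lets us lower it. Applying H\"older's inequality to the first factor only gives $\Delta_{\mathrm W}\le\epsilon L\sum_{k\in S}|\bpsi_k^T\bw|$. Each summand has second moment $\sigma^2$, and so has mean at most $\sigma$. By Markov's inequality,
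\begin{equation}\label{eq:markov}
\Pr(\Delta_{\mathrm W}>t\,\epsilon\sigma KL)\le 1/t\qquad(t>0).
\end{equation}
If $L=\bigo(\log N)$, it follows that $\Delta_{\mathrm W}=\bigo(t_NK\log N)$ with probability tending to one for any $t_N\to\infty$, even for unbounded weights. At the same threshold, the calculation in \cite{source} ends with $2KQ(t)$, where $Q$ is the Gaussian tail function. This vanishes only if $t\to\infty$, so \eqref{eq:markov} covers every threshold which that expression yields.
\end{remark}

Since the proof of Theorem~\ref{thm:w} uses no independence, it also adapts to an adversary who changes the selected coefficients. Appendix~A gives the resulting bound, which holds at any SNR.

\section{Analysis for Neural Networks}

Consider a layer of $M$ ReLU units, where unit $i$ has nonzero weight vector $\bw_i$ and computes $\max(\bw_i^T\bx-b_i,0)$. A perturbation $\be$ cannot switch this unit on or off if
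\begin{equation}\label{eq:switch}
|\bw_i^T\bx-b_i|>|\bw_i^T\be|.
\end{equation}
Theorem 3 of \cite{source} states that, with probability tending to one, \eqref{eq:switch} holds for a fraction $1-o(1)$ of the units. We keep only the following part of its hypotheses.

\begin{assumptions}\
\begin{enumerate}
\item The input satisfies $\|\bx\|_\infty=o(1)$.
\item For some constant $C>0$, the attack budget $\delta$ satisfies $\delta\le|b_i|/\|\bw_i\|_1-C$ for all $i$.
\end{enumerate}
\end{assumptions}

\begin{theorem}\label{thm:relu}
Once $N$ is large enough that $\|\bx\|_\infty<C$, inequality \eqref{eq:switch} holds for all $M$ units and all $\be$ with $\|\be\|_\infty\le\delta$.
\end{theorem}

\begin{proof}
By Assumption 2 and H\"older's inequality,
\begin{align*}
|\bw_i^T\bx-b_i|&\ge(\delta+C-\|\bx\|_\infty)\|\bw_i\|_1\\
&>\delta\|\bw_i\|_1\ge|\bw_i^T\be|.\qedhere
\end{align*}
\end{proof}

The normalization $\|\bx\|_2=1$, the growth of $M$ and the random model for the weights, all assumed in \cite{source}, play no role. The proof also shows how strong Assumption 2 is: on these inputs, the bias alone determines the state of each unit.

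\section{Conclusions}

The guarantees of \cite{source} rest on two elementary facts. The squared entries of a rank $K$ projection sum to $K$, which gives the semi-white box limit in any orthonormal basis. A basis function of small $\ell_1$ norm has a small inner product with every bounded vector, which gives the white box bound. The latter argument does not need random weights, so it applies equally to trained linear classifiers. For networks, Theorem~\ref{thm:relu} shows that an analysis of switches which actually depend on the input must begin by weakening the assumptions.

\appendices
\section{The Front End at Arbitrary SNR}

\begin{proof}[Proof of Proposition~\ref{prop:snr}]
We use the usual comparison for hard thresholding. Write $c_k=\bpsi_k^T\bx$ and $\eta_k=\bpsi_k^T\be$, so that $|\eta_k|\le\epsilon\Lambda$. Let $T$ be the set of $K$ selected indices, with ties broken arbitrarily. If $k\in S\setminus T$, then some $l\notin S$ was selected, and hence $|c_k+\eta_k|\le|\eta_l|$. Therefore
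\begin{equation}\label{eq:lost}
|c_k|\le2\epsilon\Lambda\qquad\text{for all }k\in S\setminus T.
\end{equation}
Under the hypothesis no such $k$ exists, so $T=S$.
\end{proof}

\begin{proposition}
At any SNR, for all $\bw$ and all $\be$ with $\|\be\|_\infty\le\epsilon$,
\[
|\bw^T(\hat\bx-\bx)|\le3\epsilon K\Lambda^2\|\bw\|_\infty .
\]
\end{proposition}

\begin{proof}
In the notation above,
\[
\hat\bx-\bx=\sum_{k\in T}\eta_k\bpsi_k-\sum_{k\in S\setminus T}c_k\bpsi_k .
\]
The derivation of \eqref{eq:lost} did not use the SNR hypothesis, so the absolute values of these coefficients sum to at most $3\epsilon K\Lambda$. Finally, $|\bpsi_k^T\bw|\le\Lambda\|\bw\|_\infty$ for every $k$.
\end{proof}

\end{document}
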